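# An exchange proof of the single-crossing theorem for decomposed mixed integer programs

Claude

*Autonomous unpublished manuscript*

**Abstract** Right-hand side allocation splits a mixed integer program with one scalar coupling constraint into small subproblems. Suppose that the data are convex in the continuous variables and additively separated between continuous and integer variables. Tian, Liu and Yu showed that the value curves of two integer choices then change order at most once. We prove this theorem by one exchange between two optimal solutions, using only the definition of convexity. The argument also decides when the curves meet and covers any finite number of integer choices. We then revisit the two convergence theorems of that paper. We prove finite convergence of the first algorithm's values. We prove the optimality conclusions when no limit point has tied integer choices, after correcting a sign in the distributed update. Explicit examples show that both conclusions can fail at ties, and a modified tie rule repairs the first algorithm.

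**Keywords** mixed integer programming, decomposition methods, single crossing, exchange argument

## 1 Introduction

Many mixed integer programming (MIP) problems consist of small blocks that compete for one resource. Right-hand side allocation gives each block a share of the resource and then optimizes the shares. Its analysis depends on how the optimal value of a block varies with its share.

Ref. [1] developed a distributed method of this kind for convex programs, and Ref. [2] treated mixed integer linear programs. Tian, Liu and Yu [3] considered nonlinear problems. Their main structural result [3, Theorem 2] states that the better of two integer choices changes at most once as the share increases. Both of their convergence proofs invoke it. Its proof uses a lemma on chords and supporting lines, a division of the line into three ranges, almost everywhere differentiability, absolute continuity, and the integration of derivatives.

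The shortest route we know from standard results has two steps. One first shows that the value function of a convex program is convex [4, Exercise 5.32]. One then shows that a convex function has monotone increments, so that its translates satisfy the Monge inequality. Ref. [5, Lemma 3.2] uses the second step for sequences, and the passage from such inequalities to monotone optimal choices is classical [6].

This paper obtains the Monge inequality directly from the subproblem. Two optimal solutions are replaced by two complementary convex combinations of them. The first step of the standard route thereby disappears, as does all the analytic machinery of [3]. Exchanges of this type are not new. They occur in comparative statics [7,8], and Ref. [9] uses integral ones to study value functions. Our contribution is their use to obtain a self-contained proof of [3, Theorem 2], given as Theorem 1 below.

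Sections 3 and 4 are not needed for that proof. They treat the convergence statements [3, Theorems 3 and 4], whose optimality conclusions are false as printed. The arguments there follow known patterns. Ref. [10] established finite convergence and the possible failure of local optimality for $K$-means. Ref. [11] characterized the local minima of a finite minimum of convex functions, and Ref. [12] studied alternating minimization for sums of such minima.

## 2 Preliminaries

### 2.1 Problem formulation

As in [3], consider

$$
\min\ \sum_{i=1}^N f_i(x_i,y_i)\quad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i,y_i)\le 0,\qquad (x_i,y_i)\in X_i\times Y_i,\quad i=1,\dots,N. \tag{1}
$$

Here $X_i\subset\mathbb R^{n_i}$ is nonempty, compact and convex, $Y_i=\{y_{i1},\dots,y_{iJ}\}\subset\mathbb Z^{q_i}$, and $f_i,g_i:\mathbb R^{n_i+q_i}\to\mathbb R$. We use the following two assumptions of [3].

**Assumption 1** (Convexity). For each $y_i\in Y_i$, the functions $f_i(\cdot,y_i)$ and $g_i(\cdot,y_i)$ are convex on $\mathbb R^{n_i}$, and hence continuous.

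**Assumption 2** (Separation). One has $f_i(x_i,y_i)=f_{ic}(x_i)+f_{ib}(y_i)$ and $g_i(x_i,y_i)=g_{ic}(x_i)+g_{ib}(y_i)$.

### 2.2 Decomposition of the MIP problem

Fix a penalty $M>0$. For a share $z_i\in\mathbb R$, define

$$
\hat p_i(z_i,y_i)=\min\{f_i(x_i,y_i)+Mv_i:\ g_i(x_i,y_i)-v_i\le z_i,\ x_i\in X_i,\ v_i\ge0\}, \tag{2}
$$

and let $p_i(z_i)=\min_{y_i\in Y_i}\hat p_i(z_i,y_i)$. The main problem is

$$
\min_{z\in H}\ p(z),\qquad\text{where } p(z)=\sum_{i=1}^Np_i(z_i),\quad H=\Big\{z\in\mathbb R^N:\sum_{i=1}^Nz_i=0\Big\}. \tag{3}
$$

Eliminating $v_i$ from (2) gives

$$
\hat p_i(z_i,y_i)=\min_{x_i\in X_i}\big[f_i(x_i,y_i)+M\max\{0,\ g_i(x_i,y_i)-z_i\}\big]. \tag{4}
$$

Thus the minimum is attained, and $\hat p_i(\cdot,y_i)$ is nonincreasing and $M$-Lipschitz. Choose $R$ such that $|g_i|\le R$ on $X_i\times Y_i$ for every $i$. Then (4) gives

$$
\hat p_i(z_i,y_i)=
\begin{cases}
\min_{x_i\in X_i} f_i(x_i,y_i), & z_i\ge R,\\[2pt]
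\min_{x_i\in X_i}\,[f_i(x_i,y_i)+Mg_i(x_i,y_i)]-Mz_i, & z_i\le -R.
\end{cases} \tag{5}
$$

### 2.3 Calculation of function $p_i(z_i)$

Fix $i$, and write $P_j(t)=\hat p_i(t,y_{ij})$, $\gamma_j=f_{ib}(y_{ij})$ and $\delta_j=g_{ib}(y_{ij})$. For $u=(x_i,v_i)$ in the convex set $U=X_i\times[0,\infty)$, put $F(u)=f_{ic}(x_i)+Mv_i$ and $G(u)=g_{ic}(x_i)-v_i$. Under Assumptions 1 and 2, $F$ and $G$ are convex, and (2) reads

$$
P_j(t)=\gamma_j+\min\{F(u):\ u\in U,\ G(u)\le t-\delta_j\}. \tag{6}
$$

**Theorem 1.** Let Assumptions 1 and 2 hold.

(a) If $\delta_j\le\delta_l$, then $P_j-P_l$ is nondecreasing on $\mathbb R$.

(b) Let $J=2$ and $\gamma_1>\gamma_2$. If $\gamma_1-\gamma_2\le M(\delta_2-\delta_1)$, then $P_1$ and $P_2$ meet, and every meeting point $z_i^*$ satisfies

$$
p_i=P_1\ \text{ on }(-\infty,z_i^*],\qquad p_i=P_2\ \text{ on }[z_i^*,\infty).
$$

Otherwise $p_i=P_2<P_1$ on all of $\mathbb R$.

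(c) For any $J$, number the integer choices so that $\delta_1\le\dots\le\delta_J$. Then $\mathbb R$ is partitioned, from left to right, into possibly empty intervals $I_1,\dots,I_J$ with $p_i=P_j$ on $I_j$.

*Proof.* (a) Let $s<t$. Let $u$ and $w$ be optimal in (6) for $P_l(s)$ and $P_j(t)$, whose right-hand sides are $a=s-\delta_l$ and $b=t-\delta_j$. The numbers $s-\delta_j$ and $t-\delta_l$ lie in $[a,b]$ and have sum $a+b$. Hence, for some $\theta\in[0,1]$,

$$
s-\delta_j=\theta a+(1-\theta)b,\qquad t-\delta_l=(1-\theta)a+\theta b.
$$

Since $G$ is convex, $\theta u+(1-\theta)w$ is feasible for $P_j(s)$, and $(1-\theta)u+\theta w$ is feasible for $P_l(t)$. Since $F$ is convex, its values at these two points sum to at most $F(u)+F(w)$. Therefore

$$
P_j(s)+P_l(t)\le P_l(s)+P_j(t),
$$

which is (a).

(b) The continuous function $D=P_1-P_2$ is monotone by (a). By (5), it equals $\gamma_1-\gamma_2>0$ on $[R,\infty)$ and $\gamma_1-\gamma_2-M(\delta_2-\delta_1)$ on $(-\infty,-R]$. If the latter number is positive, then $D>0$ everywhere. If not, $D$ is nondecreasing and has a zero. Then $D\le0$ to the left of any zero and $D\ge0$ to its right.

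(c) Let $j(t)$ be the least index minimizing $P_j(t)$. For $s<t$ and $l>j(t)$, part (a) gives $P_{j(t)}(s)\le P_l(s)$. So $j(s)\le j(t)$, and the sets $I_j=\{t:j(t)=j\}$ are the required intervals. ∎

**Remark 1.** Part (b) contains [3, Theorem 2], and part (c) is the extension stated after it. The printed statement of that theorem asserts a real threshold $z_i^*$. It has to be read with the restriction to intersecting curves made just before it in [3]. Part (b) shows that this restriction is exactly what is needed, since for disjoint curves the threshold is $-\infty$. Overlapping curves need no separate treatment.

## 3 Algorithm and convergence analysis

Assumption 1 is in force throughout this section. Each $\hat p_i(\cdot,y_i)$ is convex: a convex combination of solutions of (2) is feasible for the same combination of their shares, and costs at most the same combination of their costs.

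Put $\hat p(z,y)=\sum_i\hat p_i(z_i,y_i)$. Let $V(y)$ and $S(y)$ be the optimal value and solution set of

$$
\min_{z\in H}\ \hat p(z,y), \tag{7}
$$

which is problem (9) of [3]. The set $S(y)$ is nonempty. Indeed, by (4), $V(y)$ is at least the minimum of $\sum_if_i+M\max\{0,\sum_ig_i\}$ over $\prod_iX_i$. The shares $z_i=g_i-\frac1N\sum_jg_j$, evaluated at a minimizer, attain this bound.

Let $Y_i(z_i)$ be the set of minimizers of $\hat p_i(z_i,\cdot)$, and let $Y(z)=\prod_iY_i(z_i)$. We call $z$ a *tie* if $Y(z)$ has more than one element. The following criterion is known [11, Proposition 5.2].

**Lemma 1.** Let $\bar z\in H$. Then $Y(z)\subseteq Y(\bar z)$ for all $z$ near $\bar z$. Moreover, $\bar z$ is locally optimal for (3) if and only if $\bar z\in S(y)$ for every $y\in Y(\bar z)$.

*Proof.* The finitely many strict inequalities $\hat p(\bar z,y)>p(\bar z)$, $y\notin Y(\bar z)$, persist near $\bar z$. This gives the inclusion.

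Suppose that $\bar z\in S(y)$ for all $y\in Y(\bar z)$. For nearby $z\in H$ and $y\in Y(z)$, we get $p(z)=\hat p(z,y)\ge\hat p(\bar z,y)=p(\bar z)$.

Conversely, let $\bar z$ be locally optimal and let $y\in Y(\bar z)$. The convex function $\hat p(\cdot,y)$ majorizes $p$ and agrees with it at $\bar z$. So $\bar z$ minimizes it on $H$ locally, and hence globally. ∎

Starting from $z(0)\in H$, Algorithm 1 of [3] chooses

$$
y(k)\in Y(z(k)),\qquad z(k+1)\in S(y(k)). \tag{8}
$$

Its tie rule makes every block with several optimal integer choices change its current one.

**Theorem 2.** Let Assumption 1 hold.

(a) For any choices in (8), $p(z(k))$ is eventually constant. Every limit point $\bar z$ belongs to $S(y)$ for some $y\in Y(\bar z)$. In particular, $\bar z$ is locally optimal if it is not a tie.

(b) Modify the rule as follows: choose $y(k)\in Y(z(k))$ with $z(k)\notin S(y(k))$, and stop if there is no such choice. Then (8) stops at a locally optimal point after at most $J^N$ updates.

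*Proof.* By (8),

$$
V(y(k+1))\le p(z(k+1))\le V(y(k)). \tag{9}
$$

Since $V$ takes finitely many values, $V(y(k))$ and $p(z(k))$ eventually equal one constant $p^*$. Given a limit point $\bar z$, take a large $k$ with $z(k)$ close to $\bar z$. Then $y(k)\in Y(\bar z)$, so $\hat p(\bar z,y(k))=p(\bar z)=p^*=V(y(k))$. With Lemma 1, this proves (a).

Under the modified rule, the first inequality in (9) is strict, so no integer vector is used twice. By Lemma 1, the stopping condition is local optimality. ∎

Algorithm 2 of [3] runs on a connected undirected graph with Laplacian $L$. Agent $i$ chooses $y_i(k)\in Y_i(z_i(k))$ and a Lagrange multiplier $\lambda_i(k)$ of the corresponding problem (2). Evaluating the Lagrangian at a solution for another share $t$ gives

$$
\hat p_i(z_i(k),y_i(k))\le\hat p_i(t,y_i(k))+\lambda_i(k)\,(t-z_i(k)). \tag{10}
$$

Thus $-\lambda_i(k)$ is a subgradient, and the update appropriate for minimization is

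$$
z(k+1)=z(k)+\alpha(k)L\lambda(k),\qquad z(0)\in H, \tag{11}
$$

where $\alpha(k)\ge0$, $\sum_k\alpha(k)=\infty$ and $\sum_k\alpha(k)^2<\infty$. The update printed in [3] has a minus sign instead. Example 2 below treats both signs.

**Theorem 3.** Let Assumption 1 hold. The sequence (11) is bounded. If $y(k)=y$ for all large $k$, then $z(k)$ converges to a point of $S(y)$. If no limit point is a tie, then $y(k)$ is eventually constant and the limit is locally optimal.

*Proof.* By (4) and (10), $0\le\lambda_i(k)\le M$, so the steps tend to zero. By (5), $\lambda_i(k)=0$ if $z_i(k)>R$, and $\lambda_i(k)=M$ if $z_i(k)<-R$. Hence a coordinate above $R$ cannot increase, and one below $-R$ cannot decrease. This proves boundedness.

Suppose that $y(k)=y$ eventually. We use the standard subgradient estimate. Since the graph is connected, $\|w\|^2=w^{\mathsf T}L^\dagger w$ defines a norm on $H$, where $L^\dagger$ is the pseudoinverse. For $z^\circ\in S(y)$ and large $k$, (10) gives

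$$
\begin{aligned}
\|z(k+1)-z^\circ\|^2
&=\|z(k)-z^\circ\|^2+2\alpha(k)\lambda(k)^{\mathsf T}(z(k)-z^\circ)+\alpha(k)^2\lambda(k)^{\mathsf T}L\lambda(k)\\
&\le\|z(k)-z^\circ\|^2-2\alpha(k)\big[\hat p(z(k),y)-V(y)\big]+C\alpha(k)^2
\end{aligned}
$$

for a constant $C$. The bracket is nonnegative and $\sum_k\alpha(k)^2<\infty$, so $\|z(k)-z^\circ\|$ converges. Summing the inequality and using $\sum_k\alpha(k)=\infty$ shows that the bracket has lower limit zero. Some limit point therefore lies in $S(y)$, and taking it as $z^\circ$ proves convergence. By Lemma 1, $y\in Y(z^\circ)$, and $z^\circ$ is locally optimal if it is not a tie.

Finally, suppose that $y(k)\ne y(k+1)$ infinitely often. Along a subsequence of these indices, $z(k)$ and $z(k+1)$ have a common limit. By the inclusion in Lemma 1, this limit is a tie. ∎

## 4 Examples

We now show that the restrictions on ties cannot be dropped. Let $N=3$, $X_i=[-2,2]$, $Y_i=\{-1,1\}$, and

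$$
g_i(x_i,y_i)=x_i+e_iy_i,\qquad f_i(x_i,y_i)=h_i(x_i)-3(x_i+e_iy_i).
$$

Here $e_i\in\{0,1\}$, and $h_i$ is convex on $\mathbb R$ and $2$-Lipschitz on $X_i$. Problem (1) has an optimal solution, and all assumptions of [3] hold.

Take any $M>5$. The expression minimized in (4) decreases up to $x_i=z_i-e_iy_i$ and increases afterwards. Hence

$$
\hat p_i(z_i,y_i)=h_i(z_i-e_iy_i)-3z_i\qquad\text{for }|z_i|\le1.
$$

The terms $-3z_i$ cancel on $H$.

**Example 1** (Failure of local optimality in [3, Theorem 3]). Let $e=(1,1,0)$, $h_1(x)=h_2(x)=x^2/2$ and $h_3(x)=2|x|$. If $y_1=y_2=\sigma$, then for $z\in H$ near $0$,

$$
\hat p(z,y)=1+\tfrac12(z_1^2+z_2^2)+\sigma z_3+2|z_3|.
$$

By convexity, $S(y)=\{0\}$ for both signs $\sigma$.

The initial point $z(0)=(\frac14,\frac14,-\frac12)$ forces $y_1(0)=y_2(0)=1$, so $z(1)=0$. There the tie rule of [3] changes $y_1$ and $y_2$ together. Thus $z(k)=0$ for all $k\ge1$. However,

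$$
p(t,-t,0)=(1-|t|)^2<1=p(0)\qquad\text{for }0<|t|\le1,
$$

so the limit is not locally optimal.

**Example 2** (Failure of [3, Theorem 4] for either sign). Use the path graph with edges $\{1,2\}$ and $\{2,3\}$. Let $e=(1,0,0)$, $h_1(x)=|x|$, $h_2(x)=c|x|$ and $h_3=0$, where $c\in\{0,2\}$. For $z\in(-1,1)^3$ with $z_1z_2\ne0$, the choice $y_1=\operatorname{sgn}z_1$ and the multipliers

$$
\lambda=(3+\operatorname{sgn}z_1,\ \ 3-c\operatorname{sgn}z_2,\ \ 3)
$$

are forced. For $d\in H$, set

$$
\alpha(k)=\frac1{k+4}+\frac1{k+5},\qquad z(k)=\frac{(-1)^k}{k+4}\,d.
$$

These step sizes are admissible, and $z(k+1)-z(k)=-(-1)^k\alpha(k)d$.

- If $c=0$ and $d=(1,-1,0)$, then $L\lambda(k)=(-1)^kd$. So $z(k)$ follows the update printed in [3].
- If $c=2$ and $d=(-1,3,-2)$, then $L\lambda(k)=-(-1)^kd$. So $z(k)$ follows (11).

In both cases $z(k)\to0$. Yet $\hat p((t,0,-t),y)=1-ty_1$ for every $y$ and all $|t|\le1$. Thus the limit solves none of the problems (7).

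## 5 Conclusion

Under convexity and separation, one exchange between optimal solutions shows that the difference of any two value curves is monotone. The single-crossing theorem of [3], the exact condition for a finite threshold, and the extension to finitely many integer choices follow from it. Finite convergence of the first algorithm's values needs neither this structure nor separation. The optimality conclusions for both algorithms fail in general, but they hold when no limit point is a tie and the distributed update has the sign in (11). With the modified tie rule, the first algorithm always stops at a local optimum.
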